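# Bundle Neural Networks of fixed width for graphs of every size

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-squashing in graph neural networks is usually quantified by upper bounds on the sensitivity of one node to another. For a layer of a Bundle Neural Network (BuNN), this bound is the heat kernel. We ask for the converse: which maps that obey the bound can be approximated by a layer whose width does not grow with the graph? We show that all linear ones can. One layer of width $(1+o(1))\,c/\epsilon^2$, with fixed weights, approximates every linear map on $c$ channels that is dominated by the heat kernel, on every graph, to within $\epsilon$ in operator norm. Only the bundle maps are adapted to the target. The known construction needs width proportional to the number of nodes, and our leading constant is optimal. We also determine the optimal rate for every bundle dimension $d\ge2$ and every $L^p$ norm, and characterize the linear maps that linear BuNNs of fixed size approximate on infinite families of graphs. The proof rests on a weak regularity lemma in operator norm that holds relative to an arbitrary graph.

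## 1 Introduction

Graph Neural Networks (GNNs) store a vector of fixed size at each node, yet they are applied to graphs of any size. The resulting loss of information is called *over-squashing* (Alon & Yahav, 2021). It is commonly analyzed by bounding the Jacobian of the output at a node $u$ with respect to the input at a node $v$ (Topping et al., 2022; Di Giovanni et al., 2023; Ribeiro et al., 2026). Such a bound rules out targets that are too sensitive. It does not say whether the remaining targets fit through a vector of fixed size.

Bundle Neural Networks (Bamberger et al., 2025) allow this question to be posed exactly. A linear BuNN layer of width $w$ has Jacobian $H_t(u,v)\,O_u^TWO_v$, where $H_t$ is the graph heat kernel, $W$ is a weight matrix, and $O_u$ is an orthogonal map attached to $u$. This formula contains two obstructions. The first is *sensitivity*: the Jacobian has norm at most $\|W\|H_t(u,v)$. The second is *rank*: after division by the heat kernel, the Jacobians form a matrix of rank at most $w$. The second looks far more severe, since a target on $n$ nodes has $n^2$ blocks to be matched by $n$ orthogonal maps. Accordingly, the universality theorem of Bamberger et al. uses a width proportional to the total number of nodes in a finite family of graphs.

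We show that **the rank obstruction disappears in operator norm**. Any fixed accuracy is reached at a width that does not depend on the number of nodes, the degrees, or the diffusion time.

Our **contributions** are as follows:

- We prove that one fixed BuNN layer approximates all linear maps dominated by the heat kernel, on all graphs. Suitable bundle maps come from any local minimum of a least-squares loss with weight decay (Section 3).
- We prove matching lower bounds on the width and on the size of the weights. They quantify the cost of low-dimensional bundles and show that depth does not reduce the order of the total width (Section 4).
- We characterize the linear feature transformations that linear BuNNs of fixed size can approximate, and show that the converse to the sensitivity bound fails for general nonlinear targets (Section 5).

## 2 Background

**Graphs.** Let $\mathsf G=(\mathsf V,\mathsf E)$ be a connected undirected graph on $n\ge2$ nodes. Its random walk matrix $P$ has entries $P(u,v)=1/\deg(u)$ on edges, and its stationary distribution is $\pi_u=\deg(u)/(2|\mathsf E|)$. The heat kernel is
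$$H_t=e^{-t}\sum_{j\ge0}\frac{t^j}{j!}P^j,\qquad H_\infty(u,v)=\pi_v .$$
For $t\in(0,\infty]$ it is a stochastic matrix with positive entries and stationary distribution $\pi$.

**Signals and norms.** A signal $X$ assigns a vector $x_u\in\mathbb R^c$ to each node. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Let $\|X\|_p=(\sum_u\pi_u|x_u|^p)^{1/p}$ and $\|X\|_\infty=\max_u|x_u|$, and let $\|\cdot\|_{p\to p}$ be the induced operator norm. A bound in this norm controls the relative error on every signal, including one supported on a single node. Throughout,
$$\theta=\min(1/p,\;1-1/p).$$

Given a scalar matrix $K$ and $c\times c$ blocks $S_{uv}$, let $K\circ S$ be the linear map with blocks $K(u,v)S_{uv}$. If $K$ is stochastic with stationary distribution $\pi$, Jensen's inequality gives
$$\|K\circ S\|_{p\to p}\le\max_{u,v}\|S_{uv}\|. \tag{1}$$

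**BuNN layers.** By Lemma 4.3 of Bamberger et al. (2025), a linear BuNN layer with a node-wise encoder and decoder computes
$$(\operatorname{BuNN}X)_u=\sum_v H_t(u,v)\,W_{\rm out}\,O_u^T\,W\,O_v\,W_{\rm in}\,x_v. \tag{2}$$
Here $W_{\rm in}\in\mathbb R^{w\times c}$, $W\in\mathbb R^{w\times w}$ and $W_{\rm out}\in\mathbb R^{c\times w}$ are the *weights*, and $O_u\in O(w)$ are the *bundle maps*. We call $w$ the *width* and $\|W_{\rm out}\|\|W\|\|W_{\rm in}\|$ the *gain*. A layer has *bundle dimension* at most $d$ if its bundle maps are required to be block diagonal, for a fixed pattern of blocks of size at most $d$. We write $d=\infty$ for no restriction. The experiments of Bamberger et al. use $d=2$.

A *linear BuNN* is a composition of layers with arbitrary intermediate feature dimensions. A fixed node-wise linear map may be added to each layer as a skip connection.

**Bundle maps.** A network consists of its weights, times and block patterns. Its bundle maps may be chosen for each graph and target, but do not depend on the signal. The universality proof of Bamberger et al. uses the same freedom, with an MLP $\phi$ producing the maps from injective positional encodings. Like their width bound, ours does not count the size of $\phi$.

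## 3 A converse to the sensitivity bound

In this section we construct the layer and then compare the result with earlier work. Proofs are in Appendix B, and an algorithm is in Appendix C.

**Definition 3.1.** A linear map $Q$ on signals is *dominated at time $t$* if its blocks satisfy $\|Q_{uv}\|\le H_t(u,v)$ for all $u,v$. We write $\mathcal D_t(\mathsf G)$ for the set of these maps.

**Examples.** Every layer (2) of gain at most one is dominated. So are the following maps.

- *Selective listening.* Each node $u$ chooses any set $\mathsf N_u$ of nodes, and $Q_{uv}=H_t(u,v)\mathbf 1[v\in\mathsf N_u]\,I$. Corollary 4.4 of Bamberger et al. lets one node make such a selection. Here all nodes do so at once.
- *Edge-dependent messages.* The map $e^{-1}P\circ S$, with an arbitrary contraction $S_{uv}$ on each directed edge, is dominated at time $1$, because $P\le eH_1$ entrywise.
- *Diffusion on any vector bundle*, flat or not. This follows by comparing the exponential series term by term.

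A generic dominated map can be represented *exactly* by (2) only if $w\ge nc$, because of the rank obstruction.

**The energy.** Write $Q=K\circ S$ with $K=H_t$ and $\|S_{uv}\|\le1$. Fix $k\ge c$. We fit $S_{uv}$ by products of node factors $A_u,B_v\in\mathbb R^{k\times c}$, using the energy
$$\mathcal E(A,B)=\sum_{u,v}\pi_uK(u,v)\,\|S_{uv}-A_u^TB_v\|_F^2+\lambda\sum_u\pi_u\big(\|A_u\|_F^2+\|B_u\|_F^2\big),\qquad\lambda=\tfrac12\sqrt{c/k}. \tag{3}$$
A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite. Every local minimum is such a point, and a minimum exists because $\mathcal E$ is coercive. Put
$$\epsilon_k=\frac{\sqrt{ck}+1}{k+1}\le\sqrt{\frac ck}+\frac1k .$$

**Lemma 3.2.** *Let $K$ be any stochastic matrix with a positive stationary distribution $\pi$, and let $\|S_{uv}\|\le1$ for all $u,v$. At every second-order stationary point of $\mathcal E$, with $R_{uv}=S_{uv}-A_u^TB_v$, we have*
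$$\|A_u\|^2,\ \|B_u\|^2\le\tfrac12\sqrt{k/c}\quad\text{for all }u,\qquad\|K\circ R\|_{p\to p}\le\epsilon_k^{2\theta}\quad\text{for all }p\in[1,\infty].$$

The lemma does not claim that the energy is small, and most entries of $S$ may be fitted badly. It says that the errors cancel on every signal.

The idea is as follows. Stationarity bounds the factors at each individual node. If the residual had a large singular value, we could add its singular vectors to any one of the $k$ rows of the factors. The benefit is the same for every row, while the interference with the current factors is bounded after summing over all rows. Some row would then give a direction of negative curvature.

**The layer.** Since the factors are bounded at every node, they can be stored in the corners of orthogonal matrices. This gives our main result.

**Theorem 3.3.** *For all $k\ge c$ there are weights of width $k+2c$ and gain $\sqrt{k/c}$ with the following property. For every graph $\mathsf G$, every $t\in(0,\infty]$ and every $Q\in\mathcal D_t(\mathsf G)$, there are bundle maps for which the layer (2) satisfies*
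$$\|Q-\operatorname{BuNN}\|_{2\to2}\le\frac{\sqrt{ck}+1}{k+1},$$
*and, more generally, $\|Q-\operatorname{BuNN}\|_{p\to p}\le\epsilon_k^{2\theta}$ for all $p$.*

The encoder and decoder select coordinates, and $W$ is a multiple of a coordinate projection. The target has $nc^2$ free entries per node, whereas the bundle maps are built from $2kc$ numbers per node.

**Link to weak regularity.** Take $c=1$ and $K=P$ in Lemma 3.2. For every graph and every set of edges $\mathsf F\subseteq\mathsf E$, we obtain vectors $a_u,b_u\in\mathbb R^k$ such that for all node sets $U,U'$,
$$\Big|\sum_{u\in U,\ v\in U',\ uv\in\mathsf E}\big(\mathbf 1[uv\in\mathsf F]-\langle a_u,b_v\rangle\big)\Big|\le\frac{\sqrt k+1}{k+1}\sqrt{\operatorname{vol}(U)\operatorname{vol}(U')},$$
where $\operatorname{vol}$ is the sum of the degrees. The lemma of Frieze & Kannan (1999), in the form for arbitrary distributions due to Trevisan et al. (2009), gives $O(\operatorname{vol}(\mathsf V)/\sqrt k)$ on the right. That bound says nothing about small sets, while ours is informative at all scales. Sparse regularity lemmas that approximate the graph itself need pseudorandomness assumptions (Bodwin & Vempala, 2022). We keep the host graph and need none.

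**Comparison with other methods.** The energy (3) is a block version of the weighted trace-norm objective of Salakhutdinov & Srebro (2010). For such objectives, *rank-deficient* local minima are known to solve the convex relaxation (Bach et al., 2008), but the rank this requires can grow with $n$. The device of averaging the Hessian over $k$ directions comes from Mei et al. (2017), who use it to bound the objective value of rank-constrained semidefinite programs. We combine it with a bound at every node to control the residual in operator norm.

Bhaskara et al. (2021) also allow arbitrary weights, but bound entrywise losses. Kalton & Saab (1985) approximate a dominated operator by sums of rescalings of the dominating one, under a compactness-type hypothesis and without a rate. The special case $S_{uv}=\mathbf 1[u=v]$ is akin to the paving theorem for nonnegative matrices of Berman et al. (1988). We know of no earlier size-free operator-norm bound for general $S$.

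Table 1 compares the two approximation theorems for BuNNs. Sections 4 and 5 show that our restrictions on the norm and on the targets are needed.

*Table 1: Linear approximation by one BuNN layer.*

| | Bamberger et al. (2025), proof of Theorem 5.3 | Theorem 3.3 |
|---|---|---|
| Graphs | a finite family | all graphs |
| Width | $2c\times$ total number of nodes | $(1+o(1))\,c/\epsilon^2$ |
| Weights | depend on graphs and target | fixed |
| Targets | all linear maps | dominated linear maps |
| Error | zero | $\epsilon$ in $L^2$ operator norm |

## 4 Optimality of the construction

We now bound the resources that any layer needs. Section 4.1 treats width, gain and bundle dimension, and Section 4.2 treats depth.

### 4.1 Width, gain and bundle dimension

Define the best worst-case error by
$$\operatorname{err}_p(w,d,c,t)=\inf_{\text{layer}}\ \sup_{\mathsf G}\ \sup_{Q\in\mathcal D_t(\mathsf G)}\ \inf_{\text{bundle maps}}\|Q-\operatorname{BuNN}\|_{p\to p},$$
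where the layer has time $t$, width at most $w$ and bundle dimension at most $d$. Theorem 3.3 holds uniformly in $t$, and at $t=\infty$ its leading constant cannot be improved.

**Proposition 4.1.** *As $w/c\to\infty$, we have $\operatorname{err}_2(w,\infty,c,\infty)=(1+o(1))\sqrt{c/w}$. Moreover, a layer with $t=\infty$ whose worst-case $L^2$ error is at most $\epsilon\le1/3$ has gain at least $2/(9\epsilon)$, whatever its width.*

Up to constants, the error can be determined for all norms and all $d\ge2$.

**Theorem 4.2.** *There is an absolute constant $C$ such that for all $p\in[1,\infty]$, $t\in(0,\infty]$ and $2\le d\le\infty$, if $r=w\min(c,d)/c^2$ is at least one, then*
$$C^{-1}(1-e^{-2t})\,r^{-\theta}\ \le\ \operatorname{err}_p(w,d,c,t)\ \le\ C\,r^{-\theta}.$$

For $t\ge1$, $1<p<\infty$ and small $\epsilon$, the necessary and sufficient width is therefore
$$\Theta_p\!\left(\frac{c^2}{\min(c,d)}\;\epsilon^{-\max(p,\;p/(p-1))}\right).$$
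Thus the planar bundles used in practice already give a width independent of the graph. They cost a factor of order $c$, and bundle dimensions above $c$ save at most a constant factor.

### 4.2 Depth

The lower bound for $d=\infty$ persists if the width is spread over many layers and all parameters are adapted to the target.

**Proposition 4.3.** *Let $w\ge c$, $t\in(0,\infty]$ and $m=\lceil400w/c\rceil$. On the complete bipartite graph $\mathsf K_{m,m}$ there is $Q\in\mathcal D_t$ such that every linear BuNN whose widths sum to at most $w$, with any weights, times and bundle maps, satisfies*
$$\|Q-\operatorname{BuNN}\|_{p\to p}\ge\frac{1-e^{-2t}}{440}\,m^{-\theta}\qquad\text{for all }p\in[1,\infty].$$

At $p=\infty$, the norm used by Bamberger et al., the error stays constant until the total width is of order $nc$. So size-free approximation holds for every $1<p<\infty$ and fails at both endpoints.

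## 5 Expressivity at fixed size

Uniform expressivity asks for one network that works on graphs of all sizes (Rosenbluth et al., 2023). Negative results are known for virtual nodes and graph transformers (Rosenbluth et al., 2024), and for Lipschitz networks with random features (Nerem et al., 2026). Bamberger et al. (2025, Appendix C) regard the notion as too strong and let the width depend on a finite subfamily. We keep the network fixed and let only its bundle maps vary.

**Definition 5.1.** Let $L=(L_{\mathsf G})_{\mathsf G\in\mathcal G}$ be linear maps on $c$-channel signals, indexed by a possibly infinite family of graphs. A class of networks *approximates $L$ at fixed size* if for every $\epsilon>0$ it contains one network that, on every $\mathsf G\in\mathcal G$, has bundle maps with $\|L_{\mathsf G}-\operatorname{BuNN}\|_{p\to p}\le\epsilon$.

**Linear targets.** Sensitivity is the only obstruction. Neither depth nor the choice of a finite diffusion time changes what can be approximated.

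**Theorem 5.2.** *Let $1<p<\infty$ and $0<t<\infty$. The following are equivalent.*

1. *Linear BuNNs of arbitrary depth, with finite times, approximate $L$ at fixed size.*
2. *Single layers with time $t$ and bundle dimension $2$ approximate $L$ at fixed size.*
3. *For every $\epsilon>0$ there is $\gamma<\infty$ such that each $L_{\mathsf G}$ is within $\epsilon$ of $\gamma\mathcal D_t(\mathsf G)$ in $\|\cdot\|_{p\to p}$.*

**Nonlinear targets.** Operator-norm bounds compose, so Theorem 3.3 extends to deep networks whose linear steps are dominated.

**Corollary 5.3.** *Let $\sigma$ be a node-wise $1$-Lipschitz activation with $\sigma(0)=0$. Let $F=\sigma\circ Q_h\circ\dots\circ\sigma\circ Q_1$ with $Q_i\in\mathcal D_{t_i}(\mathsf G)$. The $h$-layer BuNN with activation $\sigma$, times $t_i$ and the weights of Theorem 3.3 has bundle maps such that, for every signal $X$,*
$$\|F(X)-\operatorname{BuNN}(X)\|_2\le\big((1+\epsilon_k)^h-1\big)\|X\|_2.$$

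After rescaling, this covers mean-aggregation networks with a separate bounded weight matrix on every edge. For general nonlinear targets, however, bounded sensitivity is not enough.

**Proposition 5.4.** *Fix a BuNN with scalar input and output, of any depth and width, with biases and Lipschitz activations. If $\Delta$ is large enough, every $\Delta$-regular graph admits a map $F:[-1,1]^n\to[-1,1]^n$ with*
$$|F_u(X)-F_u(X')|\le\sum_vP(u,v)\,|x_v-x'_v|\qquad\text{for all }u,X,X',$$
*such that $\sup_X\|F(X)-\operatorname{BuNN}(X)\|_2\ge1/20$ for every choice of bundle maps.*

## 6 Conclusion

We proved that the sensitivity bound for BuNNs has a converse for linear maps. One layer of fixed width approximates everything that the heat kernel dominates, on all graphs. We found the optimal rate in terms of width, bundle dimension and norm, and identified the linear maps that linear BuNNs of fixed size can approximate. The underlying lemma holds for any stochastic matrix with a positive stationary distribution, so it also applies to other aggregation rules and to graph regularity.

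## A Limitations and future work

The bundle maps are computed from the target, and we do not bound the size of a network $\phi$ that produces them from standard positional encodings. Definition 5.1 is therefore weaker than uniform approximation without target-dependent node data. Lemma 3.2 concerns the energy (3), not a loss on input–output samples. Our lower bounds assume that the bundle maps do not depend on the signal. The two sides of Theorem 4.2 match only when $t$ is bounded away from zero. Finally, we do not have a nonlinear analogue of Theorem 5.2.

## B Proofs

### B.1 The converse: proofs of Section 3

**Proof of Lemma 3.2.** Put $\mu_{uv}=\pi_uK(u,v)$. Both marginals of $\mu$ equal $\pi$. Write $M_{uv}=A_u^TB_v$, so that $S=M+R$.

**First-order conditions.** The gradients in $A_u$ and $B_v$ vanish exactly when
$$\lambda\pi_uA_u=\sum_v\mu_{uv}B_vR_{uv}^T,\qquad\lambda\pi_vB_v=\sum_u\mu_{uv}A_uR_{uv}.$$
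Let $\xi\in\mathbb R^c$ be a unit vector. Apply the first identity to $\xi$ and take the inner product with $A_u\xi$:
$$\lambda|A_u\xi|^2=\sum_vK(u,v)\,\langle M_{uv}^T\xi,\;R_{uv}^T\xi\rangle. \tag{4}$$
The vectors $y=M_{uv}^T\xi$ and $z=R_{uv}^T\xi$ satisfy $|y+z|\le1$. Hence $\langle y,z\rangle\le1/4$ and $|z|^2\le1-2\langle y,z\rangle$.

The first inequality and (4) give $\lambda|A_u\xi|^2\le1/4$. The second gives $\sum_vK(u,v)|R_{uv}^T\xi|^2\le1$, because the left side of (4) is nonnegative. The same argument applies to $B_v$, with $y=M_{uv}\xi$, $z=R_{uv}\xi$ and the probability weights $\mu_{uv}/\pi_v$. We obtain
$$\|A_u\|^2,\ \|B_v\|^2\le\frac1{4\lambda}=\frac12\sqrt{k/c}, \tag{5}$$
$$\sum_v\mu_{uv}R_{uv}R_{uv}^T\preceq\pi_uI,\qquad\sum_u\mu_{uv}R_{uv}^TR_{uv}\preceq\pi_vI. \tag{6}$$

**Second-order conditions.** Let $\rho=\|K\circ R\|_{2\to2}$. Choose signals $f,g$ with $\|f\|_2=\|g\|_2=1$ and $\sum_{u,v}\mu_{uv}f_u^TR_{uv}g_v=\rho$. For each standard basis vector $e_i\in\mathbb R^k$, consider the perturbation
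$$A_u\mapsto A_u+s\,e_if_u^T,\qquad B_v\mapsto B_v+s\,e_ig_v^T\qquad\text{for all }u,v. \tag{7}$$
It changes $M_{uv}$ by $sN^i_{uv}+s^2f_ug_v^T$, where $N^i_{uv}=f_ue_i^TB_v+A_u^Te_ig_v^T$. The coefficient of $s^2$ in the energy is therefore
$$q_i=\sum_{u,v}\mu_{uv}\|N_{uv}^i\|_F^2-2\rho+2\lambda .$$
Expanding the square and summing over $i$ gives
$$\sum_{i=1}^k\|N^i_{uv}\|_F^2=|f_u|^2\|B_v\|_F^2+|g_v|^2\|A_u\|_F^2+2f_u^TM_{uv}g_v .$$
By (5), both squared Frobenius norms on the right are at most $c/(4\lambda)$. By (1),
$$\sum_{u,v}\mu_{uv}f_u^TM_{uv}g_v=\sum_{u,v}\mu_{uv}f_u^TS_{uv}g_v-\rho\le1-\rho .$$
Since $c/(2\lambda)=2k\lambda=\sqrt{ck}$, it follows that
$$\sum_{i=1}^kq_i\le\frac c{2\lambda}+2(1-\rho)-2k\rho+2k\lambda=2(k+1)(\epsilon_k-\rho). \tag{8}$$
The Hessian is positive semidefinite, so each $q_i\ge0$. Hence $\rho\le\epsilon_k$.

**Other values of $p$.** The bound on $\rho$ and the inequalities (6) remain valid over $\mathbb C$. For a complex signal $X$ and a unit vector $\xi\in\mathbb C^c$, Cauchy–Schwarz and (6) give
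$$|\langle\xi,((K\circ R)X)_u\rangle|\le\|X\|_\infty\sum_vK(u,v)|R_{uv}^T\xi|\le\|X\|_\infty,$$
$$\|(K\circ R)X\|_1\le\sum_v\sum_u\mu_{uv}|R_{uv}x_v|\le\sum_v\pi_v|x_v|=\|X\|_1.$$
So the operator norm is at most one for $p=1$ and $p=\infty$. By the Riesz–Thorin theorem for vector-valued functions (Bergh & Löfström, 1976, Chapter 5), the logarithm of the norm of an operator on $L^p(\pi;\mathbb C^c)$ is convex in $1/p$. Interpolating with $p=2$ gives the bound $\epsilon_k^{2\theta}$. ∎

**Proof of Theorem 3.3.** Apply Lemma 3.2 with $K=H_t$ and $S_{uv}=Q_{uv}/H_t(u,v)$. Let $\kappa=\sqrt{k/c}$.

**Defining the bundle maps.** By (5), the $k\times2c$ matrix $Z_u=\kappa^{-1/2}(A_u\ \ B_u)$ has norm at most one. Hence
$$\begin{pmatrix}Z_u\\(I_{2c}-Z_u^TZ_u)^{1/2}\end{pmatrix} \tag{9}$$
has orthonormal columns. Append $k$ further columns to obtain $O_u\in O(k+2c)$.

**Defining the weights.** Let $W_{\rm out}$ read the first $c$ coordinates, let $W_{\rm in}$ write into the next $c$ coordinates, and let $W=\kappa\operatorname{diag}(I_k,0_{2c})$. These weights depend only on $k$ and $c$, have gain $\kappa$, and satisfy
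$$W_{\rm out}O_u^TWO_vW_{\rm in}=A_u^TB_v. \tag{10}$$
Thus $Q-\operatorname{BuNN}=H_t\circ R$, and Lemma 3.2 gives the bounds. ∎

### B.2 Optimality: proofs of Section 4

**Proof of Proposition 4.1.** The upper bound is Theorem 3.3 with $k=w-2c$. For the lower bounds, let $\Xi$ be a Hadamard matrix of order $m$. On the complete graph with $m$ nodes we have $H_\infty(u,v)=1/m$, so $Q=m^{-1}\Xi\otimes I_c$ is dominated. All its singular values equal $m^{-1/2}$.

**Width.** A layer with $t=\infty$ has rank at most $w$. If $mc>w$, it annihilates a nonzero signal, and its error is at least $m^{-1/2}$. Hadamard matrices of order $q+1$ exist for all primes $q\equiv3\pmod4$ (Paley, 1933). By the prime number theorem for arithmetic progressions, we can choose $m>w/c$ with $m=(1+o(1))w/c$.

**Gain.** Suppose a layer of gain $\gamma$ has error at most $\epsilon$ on $Q$. Restricted to the first input and output channel, it has matrix $M/m$, where $M_{uv}=\langle a_u,b_v\rangle$ and $\max_u|a_u|\max_v|b_v|\le\gamma$. Also $\|\Xi-M\|\le m\epsilon$. The spectral and nuclear norms of $\Xi$ are $m^{1/2}$ and $m^{3/2}$, and the nuclear norm of $M$ is at most $m\gamma$. Hence
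$$m^2=\langle\Xi,M\rangle+\langle\Xi,\Xi-M\rangle\le m^{3/2}\gamma+m^{5/2}\epsilon .$$
Choose $m=4^j$ with $j\ge1$ and $\epsilon\sqrt m\in[1/3,2/3]$. A Hadamard matrix of this order exists, and we get $\gamma\ge\sqrt m(1-\epsilon\sqrt m)\ge2/(9\epsilon)$. ∎

The remaining lower bounds use the sign-pattern counting method of Alon et al. (1985). We need the following form of the theorem of Warren (1968), stated by Goldberg & Jerrum (1995): *if $q\ge\ell$, then $q$ real polynomials of degree at most $D$ in $\ell$ variables attain at most $(8eDq/\ell)^\ell$ sign patterns in $\{-,0,+\}^q$.*

Call the two sides of $\mathsf K_{m,m}$ left and right. The *cross block* of a linear map is the $mc\times mc$ matrix that sends inputs on the right to outputs on the left.

**Lemma B.1.** *Let $N=mc$ and $1\le\ell\le N^2/100$. Let $\Phi:\mathbb R^\ell\to\mathbb R^{N\times N}$ be a polynomial map of degree at most two, and put $\beta=(1-e^{-2t})/440$. There is $Q\in\mathcal D_t(\mathsf K_{m,m})$ such that every linear map $T$ with cross block in the image of $\Phi$ satisfies $\|Q-T\|_{p\to p}\ge\beta m^{-\theta}$ for all $p$.*

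**Proof.** Call $\Xi\in\{\pm1\}^{N\times N}$ *admissible* if each of its $m^2$ blocks of size $c\times c$ has norm at most $11\sqrt c$.

**Counting admissible matrices.** A standard Gaussian $c\times c$ matrix has expected norm at most $2\sqrt c$ (Vershynin, 2018, Theorem 7.3.1). Conditioning on the signs of its entries and applying Jensen's inequality shows that a random sign matrix has expected norm at most $2.6\sqrt c$. By Markov's inequality, each block meets the bound with probability at least $3/4$. So there are at least $(3/4)^{m^2}2^{N^2}\ge2^{0.58N^2}$ admissible matrices.

**Choosing the target.** By Warren's theorem, the image of $\Phi$ has at most $(1600e)^{N^2/100}\le2^{0.13N^2}$ sign patterns. By the binary entropy bound, at most $2^{0.29N^2}$ sign matrices differ from a given pattern in at most $N^2/20$ entries. Since $0.13+0.29<0.58$, some admissible $\Xi$ differs from every such pattern in more than $N^2/20$ entries.

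For $u,v$ on opposite sides, only odd powers of $P$ contribute to the heat kernel, and $H_t(u,v)=(1-e^{-2t})/(2m)$. Put $\alpha=(1-e^{-2t})/(22m\sqrt c)$. Let $Q$ have cross block $\alpha\Xi$ and vanish elsewhere. Then $Q\in\mathcal D_t$.

**Choosing the signals.** The absolute values of the entries in the cross block of $Q-T$ sum to at least $\alpha N^2/20$. So some row and some column each have $\ell_1$ norm at least $\alpha N/20=\beta\sqrt c$. As $\pi$ is uniform, we may compute with unnormalized norms.

Place the signs of that row, divided by $\sqrt c$, on the right side, and zero on the left. This signal has norm at most $m^{1/p}$, and one output coordinate is at least $\beta$. Hence $\|Q-T\|_{p\to p}\ge\beta m^{-1/p}$.

Next take the basis vector of that column as the input. The output satisfies $\sum_{u\text{ left}}|y_u|\ge\beta$. Hölder's inequality gives $\|Q-T\|_{p\to p}\ge\beta m^{-(1-1/p)}$. ∎

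**Proof of Theorem 4.2.**

**Lower bound.** Fix a layer and let $m=\lceil200r\rceil$. On $\mathsf K_{m,m}$, its cross block is quadratic in the entries of the bundle maps, of which at most $2mwd$ lie in the block pattern. It is also quadratic in the at most $2mwc$ entries of $O_uW_{\rm out}^T$, for $u$ on the left, and $O_vW_{\rm in}$, for $v$ on the right. So Lemma B.1 applies with
$$\ell=2mw\min(c,d)=2mrc^2\le N^2/100.$$
Since $m\le201r$, this gives the lower bound.

**Storing the factors in small bundles.** Let $b=\min(c,\lfloor d/2\rfloor)\ge\min(c,d)/3$. Take $k\ge c$ and the factors of Lemma 3.2, and let $\kappa=\sqrt{k/c}$. Pad $\kappa^{-1/2}A_u$ with zeros and cut it into $b\times b$ tiles, indexed by pairs $(i,j)$. There are $\lceil k/b\rceil\lceil c/b\rceil\le4kc/b^2$ tiles.

Each tile is a contraction. As in (9), it is the upper left corner of an orthogonal $2b\times2b$ matrix. Let $O_u^A$ be the direct sum of these matrices, and define $O_u^B$ in the same way.

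Let $\Lambda$ pad a vector in $\mathbb R^c$ and copy its $j$-th piece into the upper half of every block $(i,j)$. Let $\Sigma$ sum the upper halves over $j$, for each $i$, and remove the padding. These two matrices depend only on $k,c,b$, and
$$A_u=\sqrt\kappa\,\Sigma O_u^A\Lambda,\qquad B_u=\sqrt\kappa\,\Sigma O_u^B\Lambda.$$
Therefore (10) holds with
$$O_u=O_u^A\oplus O_u^B,\quad W_{\rm in}=\begin{pmatrix}0\\\Lambda\end{pmatrix},\quad W=\kappa\begin{pmatrix}0&\Sigma^T\Sigma\\0&0\end{pmatrix},\quad W_{\rm out}=(\Lambda^T\ \ 0).$$
This layer has bundle dimension $2b\le d$ and width at most $16kc/b\le48kc/\min(c,d)$.

**Upper bound.** If $r\ge48$, take $k=c\lfloor r/48\rfloor\ge cr/96$. The width is at most $w$, and the error is at most
$$\epsilon_k^{2\theta}\le(4c/k)^\theta\le20r^{-\theta}.$$
If $r<48$, take $W=0$. By (1), the error is at most $1\le20r^{-\theta}$. ∎

**Proof of Proposition 4.3.** On $\mathsf K_{m,m}$ the matrix $P$ has rank two. So $H_s-e^{-s}I$ has rank at most two for every $s\in[0,\infty]$. A layer of width $w_i$, with or without a skip connection, is therefore a block diagonal map plus a map of rank at most $2w_i$.

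Under composition these rank bounds add, so the cross block of the network has rank at most $2w$. Such matrices form the image of $(Y,Z)\mapsto YZ^T$ with $Y,Z\in\mathbb R^{N\times2w}$. Lemma B.1 applies with $\ell=4Nw\le N^2/100$. ∎

### B.3 Expressivity: proofs of Section 5

**Proof of Theorem 5.2.** Statement 2 implies statement 1 trivially. Statement 3 implies statement 2 by the upper bound of Theorem 4.2, with $W$ multiplied by $\gamma$, since $\theta>0$.

Assume statement 1, and fix a network with error at most $\epsilon/2$ on all of $\mathcal G$. Let $T$ be the map it computes on some graph. We have $I\le e^sH_s$ entrywise and $H_sH_{s'}=H_{s+s'}$. Hence
$$\|T_{uv}\|\le\gamma_0H_\tau(u,v),$$
where $\tau$ is the sum of the times and $\gamma_0$ depends only on the network. We may assume $\tau>0$, since $H_0\le eH_1$.

Split $H_\tau=H'+H''$, where $H'$ contains the terms $j\le J$ of the series. Then $H'\le e^t\max(1,\tau/t)^JH_t$ entrywise. Also, $H''$ is $\delta_J=e^{-\tau}\sum_{j>J}\tau^j/j!$ times a stochastic matrix with stationary distribution $\pi$.

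Put $T'_{uv}=T_{uv}H'(u,v)/H_\tau(u,v)$. Then $T'\in\gamma\mathcal D_t$ with $\gamma=\gamma_0e^t\max(1,\tau/t)^J$, and (1) gives $\|T-T'\|_{p\to p}\le\gamma_0\delta_J$. Choose $J$, independently of the graph, so that $\gamma_0\delta_J\le\epsilon/2$. This proves statement 3. ∎

**Proof of Corollary 5.3.** Replace each $Q_i$ by the layer $T_i$ of Theorem 3.3, so that $\|T_i\|_{2\to2}\le1+\epsilon_k$. By (1), the intermediate signals of $F$ have norm at most $\|X\|_2$. The error $\delta_i$ after $i$ layers therefore satisfies $\delta_0=0$ and
$$\delta_i\le(1+\epsilon_k)\delta_{i-1}+\epsilon_k\|X\|_2.$$
The claim follows by induction. ∎

**Proof of Proposition 5.4.**

**Covering the network.** Heat kernels are stochastic. So for inputs in $[-1,1]^n$, all hidden features are bounded by a constant that depends only on the network. By induction over the layers, moving every bundle map by at most $\delta$ in spectral norm moves every output by $O(\delta)$, uniformly in the graph.

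Round the bundle maps to a fixed finite net. This gives a list of at most $\Gamma^n$ functions, with $\Gamma$ depending only on the network. Every choice of bundle maps is within $1/100$ of a listed function, at all nodes and on all inputs.

**Separating the inputs.** Fix an integer $J\ge2$ with $0.09J>\log_2\Gamma$, and let $\Delta\ge4J^2$. Put $\operatorname{dist}_u(X,X')=\sum_vP(u,v)|x_v-x'_v|$. Draw $X^1,\dots,X^J$ uniformly and independently from $\{\pm1\}^n$.

For $i\ne j$, the distance $\operatorname{dist}_u(X^i,X^j)$ has mean $1$ and variance $1/\Delta$. By Chebyshev's inequality, all these distances at $u$ are at least $1/2$ with probability at least $1-2J^2/\Delta\ge1/2$. Fix inputs for which this holds on a set $U$ of at least $n/2$ nodes.

**Choosing the target.** For any $\zeta\in\{\pm1\}^{U\times[J]}$, the values $F_u(X^j)=\zeta_{uj}/4$ are $1$-Lipschitz for $\operatorname{dist}_u$. Extend them by
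$$F_u(X)=\min\Big\{\tfrac14,\ \min_j\big(\tfrac14\zeta_{uj}+\operatorname{dist}_u(X,X^j)\big)\Big\},$$
and put $F_u=0$ for $u\notin U$. Then $F$ satisfies the required sensitivity bound.

Each listed function has an array of signs on $U\times[J]$. At most $2^{0.82|U|J}$ arrays $\zeta$ differ from it in at most a quarter of the entries. Since $\Gamma^n2^{0.82|U|J}<2^{|U|J}$, some $\zeta$ differs from every listed array in more than a quarter of the entries.

For this $\zeta$, each listed function has an input $X^j$ on which it errs by at least $1/4$ at $n/8$ or more nodes. The error of the network is thus at least $1/(4\sqrt8)-1/100>1/20$. ∎

## C Algorithmic details

The factors can be found without locating an exact stationary point. Fix a tolerance $\eta>0$, start from $A=B=0$, and repeat the following steps.

1. Minimize $\mathcal E$ over $A$, and then over $B$. Each minimization is one ridge regression per node.
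2. Compute $\rho=\|K\circ R\|_{2\to2}$ and singular vectors $f,g$. Stop if $\rho\le\epsilon_k+\eta$.
3. Apply the best of the $2k$ moves (7) with $s=\pm\sqrt{\eta\pi_{\min}}$, where $\pi_{\min}=\min_u\pi_u$.

**Proposition C.1.** *In exact arithmetic, Step 3 is executed at most $2c|\mathsf E|/\eta^2$ times. The output gives bundle maps for the layer of Theorem 3.3 with $L^2$ error at most $\epsilon_k+\eta$.*

**Proof.** The bound (5) on $A$ used only stationarity in $A$, and the update of $B$ leaves $A$ unchanged. So both bounds in (5) hold after Step 1. These bounds are all that (8) and (9) require.

If $\rho>\epsilon_k+\eta$, then (8) gives an index $i$ with $q_i\le-2\eta$. Along (7), the energy is a quartic polynomial in $s$ whose $s^4$ coefficient is $\sum_{u,v}\mu_{uv}|f_u|^2|g_v|^2\le1/\pi_{\min}$. Averaging over the two signs of $s$ removes the odd terms. So one of the moves lowers the energy by at least
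$$2\eta s^2-s^4/\pi_{\min}=\eta^2\pi_{\min}.$$
The energy starts at a value at most $c$, is nonnegative, and does not increase in Step 1. Since $\pi_{\min}\ge1/(2|\mathsf E|)$, the bound follows. ∎
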